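# Leadership Cycles: How a Best-Responding Team Can Keep Returning to the Information Trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the leadership game of Kyriazis and Lou (2023), well-informed followers make inefficient leadership rationalizable. I ask whether a team that learns from past play ends up in this information trap. I study their Gaussian game with a noisily informed leader, letting noise vanish at a fixed ratio $\sigma_F/\sigma_L$. Starting from rest, players best respond to past thresholds, and followers know the leader's threshold with a lag of $T$ periods. There is a critical lag $T^*$, which lies between $\sigma_L^2/\sigma_F^2$ and $4\sigma_L^2/\sigma_F^2$ for every number $n\ge2$ of followers. Below it, play converges to the unique monotone equilibrium thresholds. Above it, every path that does not start at these thresholds cycles forever: the leader's threshold climbs slowly past its equilibrium value and then collapses to zero. I derive the peak, length and long-run distribution of the cycles. If the lag is then made large, this distribution concentrates at $(n-1)/(2n)$, the upper end of the trap identified by Kyriazis and Lou.

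## 1 Introduction

A leader's example is persuasive when she is known to be selective. But a leader whose example is persuasive has little reason to be selective, because she can count on being followed. Equilibrium balances these two forces. It is less clear that a team will find the balance when followers judge the leader by her record.

Kyriazis and Lou (2023), henceforth KL, provide a setting in which to ask. A leader and $n$ followers with identical preferences decide whether to exert effort, and the leader moves first. Joint effort is efficient whenever the state is positive. KL show that when followers are well informed, shirking is rationalizable for leader types as high as approximately $(n-1)/(2n)$. They call this an information trap, and they note that its upper end is not a monotone equilibrium. Would experience lead a team out of the trap, or into it?

I answer this question for lagged best-response dynamics in the version of their game in which the leader's signal is noisy. Noise is small, the ratio of the followers' noise $\sigma_F$ to the leader's noise $\sigma_L$ is fixed, and play starts from an arbitrary constant history. There are three findings.

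First, the monotone equilibrium thresholds are unique, but they require the followers to play an *unstable* equilibrium of their subgame. Only the leader's reaction holds them there.

Second, there is a sharp bound on how late that reaction can arrive. If followers know the leader's threshold with a lag $T<T^*$, play converges. If $T>T^*$, every nonstationary path cycles forever, with an amplitude that does not vanish with the noise. The critical lag is of order $\sigma_L^2/\sigma_F^2$, so a large informational advantage for the leader is destabilizing. Ordinary Cournot adjustment converges if $\sigma_F\le\sigma_L$ and cycles if $\sigma_F\ge2\sigma_L$.

Third, long lags select the trap. If noise vanishes first and the lag then grows, the cycle sweeps the whole interval $[0,(n-1)/(2n)]$ and spends almost all of its time at the upper end. This holds even for noise ratios at which the monotone equilibrium is almost efficient.

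### 1.1 Related Literature

The game, the best-response formulas and the bound $(n-1)/(2n)$ come from KL; see also Kyriazis and Lou (2022). They observe that a more aggressive leader weakens the signal sent by her action, and their elimination procedure pairs her lowest threshold with the followers' highest. This negative feedback is the starting point here. They do not study learning or stability. Corsetti et al. (2004) and Dasgupta (2007) analyze monotone equilibria of related sequential games.

Adaptive learning is eventually confined to the strategies that survive iterated dominance (Milgrom and Roberts, 1990, 1991). Beggs (2005) proves convergence of threshold learning in supermodular Bayesian games. Steiner and Stewart (2008) and Koh, Li and Uzui (2024) give dynamic foundations for global-game selection. In the present game, play need not converge, and it can oscillate between the bounds that elimination delivers.

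The fluctuations in Chamley (1999) and Steiner (2008) are equilibrium phenomena that rest on links between periods. Here the same game is played afresh each period. Alzahrani (2026) obtains two-period credibility cycles from a cobweb rule in a model of financial messages. I know of no earlier characterization of learning cycles in a global game with a leader.

Mathematically, the cycles are relaxation oscillations (van der Pol, 1926). Lemma 4 is a discrete form of the slow oscillation familiar from delayed negative feedback (Mallet-Paret and Nussbaum, 1986). The proof of Lemma 3 counts sign changes in the manner of Karlin (1968).

### 1.2 Organization of the Paper

Section 2 describes the game and the learning rule. Section 3 states and interprets the results. Section 4 considers a leader who revises her threshold rarely, and Section 5 concludes. Appendix A contains the proofs.

## 2 The Model

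A leader (she) and $n\ge2$ followers (he) each choose effort, $\mathcal E$, or no effort, $\mathcal N$. No effort pays zero. Effort pays $\theta+A-1$, where $A$ is the fraction of the other $n$ players who exert effort. The state $\theta$ has an improper uniform prior on $\mathbb R$. The leader observes $y_L=\theta+\sigma_L\varepsilon_L$ and follower $j$ observes $y_j=\theta+\sigma_F\varepsilon_j$, with independent standard Gaussian errors and $\sigma_L,\sigma_F>0$. The followers see the leader's action and then move simultaneously.

Write
$$m=\frac{n-1}{n},\qquad \gamma=\frac{\sigma_F}{\sigma_L},\qquad \sigma^2=\sigma_L^2+\sigma_F^2,\qquad \rho=\frac1{1+\gamma^2},$$
$$r=\sqrt{1-\rho^2},\qquad \alpha=\frac{1-\rho}{r}\in(0,1),\qquad \omega=\sqrt{2(1-\rho)}.$$
Whenever $\sigma$ is said to be small, $n$, $\gamma$ and the lag are held fixed.

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\lambda=\phi/\Phi$. I use repeatedly that $\lambda'(k)=-\lambda(k)(k+\lambda(k))\in(-1,0)$ (Sampford, 1953).

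A leader with threshold $z$ exerts effort when $y_L>z$. A follower with threshold $x$ responds to her effort with effort when $y_j>x$. Behavior after $\mathcal N$ affects neither choice, and is set aside until Section 3.4. Let $B_L(x)$ be the leader's optimal threshold when followers use $x$. Let $B_F(x,z)$ be a follower's optimal threshold when the other followers use $x$ and the leader uses $z$. The thresholds of a symmetric monotone equilibrium solve $z=B_L(x)$ and $x=B_F(x,z)$.

**Definition.** Fix an integer $T\ge1$ and $x_0\in\mathbb R$. The *learning path with lag $T$* starts from rest, meaning that $x_t=x_0$ and $z_t=B_L(x_0)$ for $t\le0$. For $t\ge1$,
$$z_t=B_L(x_{t-1}),\qquad x_t=B_F(x_{t-1},z_{t-T}).$$

The case $T=1$ is Cournot adjustment. The same sequence $(x_t)$ results if the additional delay lies in the leader's reaction instead.

## 3 Analysis and Main Results

### 3.1 Best Responses

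**Follower Problem.** Consider follower $j$ with signal $y$, and put $v=(y-x)/\sigma$ and $k=(y-z)/\sigma$. From his perspective, $\zeta=(y_j-y_L)/\sigma$ and $\zeta'=(y_i-y_L)/\sigma$, for another follower $i$, are standard Gaussian with correlation $\rho$. After the leader's effort, he expects $i$ to shirk with probability
$$R(v,k)=\Pr(\zeta-\zeta'\ge v\mid\zeta<k)=\mathbb E\big[\Phi(\alpha\zeta-v/r)\mid\zeta<k\big].$$
At $v=0$ this is KL's conditional rank belief. His payoff from effort is
$$y+\sigma(1-\rho)\lambda(k)-mR(v,k)=z+\sigma e(k)-mR(v,k),\tag{1}$$
where $e(k)=k+(1-\rho)\lambda(k)$ has slope between $\rho$ and $1$.

**Lemma 1.** *We have $R_v<0$, $\;0<R_k<(1-\rho)|R_v|$, and $\partial_k\Phi^{-1}(R)<\alpha$. Moreover, $R(v,-\infty)=0$ and $R(v,\infty)=\Phi(-v/\omega)$.*

Hence (1) increases in $y$ with slope at least $\rho$. The function $B_F$ is therefore well defined and smooth, with $\partial_xB_F>0>\partial_zB_F$.

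**Leader Problem.** Effort pays the leader $y_L-\Phi((x-y_L)/\sigma)$, so
$$z=B_L(x)\iff x=z+\sigma\Phi^{-1}(z).\tag{2}$$
Thus $B_L'>0$ and $0<B_L<1$. As $\sigma\to0$, $B_L(x)$ converges uniformly to $\min\{\max\{x,0\},1\}$.

**Drifting Thresholds.** Define the *speed* $v_t=(x_t-x_{t-1})/\sigma$, and let $V_t=v_{t-1}+\dots+v_{t-T}$. The learning rule becomes
$$v_t=f_\sigma(x_{t-1},V_t),\qquad f_\sigma(x,V)=\frac{B_F(x,B_L(x-\sigma V))-x}{\sigma},$$
and $f_\sigma$ is increasing in $V$.

**Lemma 2.**

*(a) For each $(v,V)\in\mathbb R^2$, the equation*
$$\theta=mR\big(v,\Phi^{-1}(\theta)+v+V\big)$$
*has a unique solution $\Theta(v,V)\in(0,1)$. The function $\Theta$ is smooth, with $\Theta_v<0<\Theta_V$, $\;\Theta(v,-\infty)=0$ and $\Theta(v,\infty)=m\Phi(-v/\omega)$.*

*(b) Fix $(v,V)$. For small $\sigma$ there is a number $X_\sigma$ such that $f_\sigma(x,V)-v$ has the sign of $X_\sigma-x$ for every real $x$. As $\sigma\to0$, $X_\sigma\to\Theta(v,V)$.*

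So $\Theta_T(v):=\Theta(v,Tv)$ is the level at which thresholds can drift at the constant speed $v$. Define
$$\theta^*=\Theta(0,0)\in(0,m/2),\qquad k^*=\Phi^{-1}(\theta^*),\qquad T^*=\frac{|R_v(0,k^*)|}{R_k(0,k^*)}-1.$$

**Lemma 3.** *If $T<T^*$, then $\Theta_T$ is strictly decreasing on $[-w,\infty)$ for some $w>0$. If $T>T^*$, then $\Theta_T(\pm\infty)=0$, and there is $\hat v>0$ such that $\Theta_T$ is strictly increasing on $(-\infty,\hat v]$ and strictly decreasing on $[\hat v,\infty)$.*

For $T>T^*$, let $\bar\theta_T=\Theta_T(\hat v)\in(\theta^*,m/2)$. For $0<\theta\le\bar\theta_T$, let $S_T(\theta)\ge\hat v$ be the largest solution of $\Theta_T(v)=\theta$. Put
$$L_T=\int_0^{\bar\theta_T}\frac{d\theta}{S_T(\theta)},$$
and let $\nu_T$ be the distribution on $(0,\bar\theta_T)$ with density $1/(L_TS_T(\theta))$.

### 3.2 Main Results

**Proposition 1.** *For small $\sigma$, the monotone equilibrium thresholds $(x^*,z^*)$ are unique. As $\sigma\to0$, both tend to $\theta^*$, and $\partial_xB_F(x^*,z^*)\to1+1/T^*>1$. For every $n\ge2$ and $\gamma>0$,*
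$$\frac{\sigma_L^2}{\sigma_F^2}<T^*<4\,\frac{\sigma_L^2}{\sigma_F^2}.$$

If the leader's threshold were frozen at $z^*$, best responses would therefore carry the followers away from $x^*$. The main result describes what happens when she reacts.

**Proposition 2.** *Fix $n$, $\gamma$ and $T\ne T^*$.*

*(i) Let $T<T^*$. For all sufficiently small $\sigma$, every learning path converges to $(x^*,z^*)$.*

*(ii) Let $T>T^*$. For all sufficiently small $\sigma$, no learning path with $x_0\ne x^*$ converges. As $\sigma\to0$, uniformly over $x_0\neq x^*$,*
$$\liminf_{t\to\infty}z_t\to0,\qquad\limsup_{t\to\infty}z_t\to\bar\theta_T.$$
*Moreover, every limit point as $t\to\infty$ of the empirical distribution of $z_1,\dots,z_t$ converges weakly to $\nu_T$, again uniformly over $x_0\ne x^*$.*

The proof shows that each cycle is a sawtooth. The rise takes $(L_T+o(1))/\sigma$ periods and the fall takes $o(1/\sigma)$. Combining the two propositions gives conditions that do not depend on $n$.

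**Corollary.** *For small $\sigma$, learning converges if $T\sigma_F^2\le\sigma_L^2$. It cycles from every $x_0\ne x^*$ if $T\sigma_F^2\ge4\sigma_L^2$.*

The next result concerns the size of the cycles.

**Proposition 3.**

*(i) Fix $n$ and $\gamma$. For $T>T^*$, the peak $\bar\theta_T$ is strictly increasing in $T$. As $T\to\infty$, it tends to $(n-1)/(2n)$, and $\nu_T$ converges to the point mass at $(n-1)/(2n)$.*

*(ii) Fix $n$. As $\gamma\to\infty$, $\theta^*\to0$. Yet for all large $\gamma$, $\bar\theta_T>\Phi(-2)$ for every $T\ge1$.*

By part (ii), a very well-informed leader makes the equilibrium almost efficient, while even the Cournot cycles keep an amplitude bounded away from zero. By part (i), with a long lag the same leader is almost always near the top of the trap.

### 3.3 Why Do Cycles Happen?

Suppose thresholds have been rising. Followers then remember a leader who was less selective than she is now, and they read too little into her effort. They raise their threshold, and she protects herself by raising hers. The remembered threshold again falls behind, so the rise carries on past $\theta^*$.

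At higher states, however, it takes more fear of miscoordination to keep the marginal follower from working. Beyond $\bar\theta_T$, no speed generates enough fear to sustain itself. The rise stalls and the leader's record catches up with her conduct. Her effort is now very good news, and thresholds start to fall. Followers then remember a leader who was *more* selective than she is now, which makes the fall accelerate.

The two phases differ because the two errors differ. Followers who discount the leader can at most ignore her, so the rise is no faster than ordinary contagion in a global game. Followers who overestimate her selectivity face no such bound.

### 3.4 Discussion

**A perfectly informed leader.** Some noise in the leader's signal is essential. Suppose $\sigma_L=0$, and let $z=B_L(x_0)$. In every state $\theta>z$, effort pays a follower $\theta-m\Phi((x_0-\theta)/\sigma_F)>z-mz>0$. Hence $x_t=-\infty$ for $t\ge1$ and $z_t=0$ for $t\ge2$. KL's benchmark and their noisy extension both have multiple rationalizable behaviors when noise is small, but learning can treat them very differently.

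**Followers do not fill the gap.** Let followers update their threshold $x$ after $\mathcal N$ by the same rule. Since $\mathcal N$ is bad news, effort pays type $y$ at most $y-1/n-m\Phi((x-y)/(\sqrt2\sigma_F))$. The zero of this bound is an increasing contraction of $x$, with fixed point $(n+1)/(2n)$. The lower limit of their threshold is therefore at least $(n+1)/(2n)>\bar\theta_T$. So in the long run, as noise vanishes, nobody works in the states in which the leader holds back.

## 4 Extension: The Leader Revises Rarely

The trap also recurs without a fixed lag or a common learning rule. Divide time into terms $0,1,2,\dots$. The leader keeps a known threshold $z$ throughout a term. Let $\underline X(z)$ and $\overline X(z)$ be the least and greatest solutions of $B_F(x,z)=x$. Assume only that each follower ends the term with a threshold in
$$[\underline X(z)-\sigma^2,\ \overline X(z)+\sigma^2].\tag{3}$$
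For the next term, the leader best responds to these thresholds.

For example, (3) holds in long enough terms if each follower best responds to any belief over the thresholds that the others used in a fixed number of recent periods. Such thresholds are bounded by monotone iterates of $B_F(\cdot,z)$, which converge to $\underline X(z)$ and $\overline X(z)$, as in Milgrom and Roberts (1990).

**Proposition 4.** *Fix $n$ and $\gamma$, assume (3), and let the leader start with the threshold $0$. As $\sigma\to0$, uniformly over terms:*

*(i) in even terms, her threshold tends to $0$ and the followers' final thresholds tend to $(n-1)/(2n)$;*

*(ii) in odd terms, her threshold tends to $(n-1)/(2n)$ and the followers' final thresholds tend to $-\gamma^2(n-1)/(2n)$.*

At the end of every term, then, joint effort fails in the states between $0$ and $(n-1)/(2n)$. In even terms the leader works and is abandoned. In odd terms she would be followed but does not work.

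## 5 Conclusion

With small noise, monotone equilibrium describes the long run of lagged best responses only when followers learn the leader's conduct quickly relative to her informational advantage. Otherwise the team alternates between long losses of trust and short recoveries. With long lags, the upper end of the information trap becomes the typical outcome, although it is not a monotone equilibrium.

The analysis relies on Gaussian signals and myopic players, and it leaves out the boundary case $T=T^*$. A natural next question is how much patience a leader needs before she finds it worthwhile to stop the cycle.

## Appendix A: Proofs

### Proof of Lemma 1

Represent the truncated variable as $\zeta=\Phi^{-1}(U\Phi(k))$ with $U$ uniform on $(0,1)$. Then $\partial\zeta/\partial k=\lambda(k)/\lambda(\zeta)\in(0,1)$. With $u=\alpha\zeta-v/r$,
$$R_v=-\frac1r\,\mathbb E[\phi(u)],\qquad R_k=\alpha\,\mathbb E\Big[\phi(u)\frac{\lambda(k)}{\lambda(\zeta)}\Big].\tag{A.1}$$
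Since $\alpha r=1-\rho$, the first two claims follow. The function $\phi\circ\Phi^{-1}$ is concave, so $R_k<\alpha\mathbb E[\phi(u)]\le\alpha\phi(\Phi^{-1}(R))$, which is the third. The limits hold because $R<\Phi(\alpha k-v/r)$ and $\zeta-\zeta'$ has variance $\omega^2$. ∎

### Proof of Lemma 2

(a) Let $D(\theta,v,V)=mR(v,\Phi^{-1}(\theta)+v+V)-\theta$. It is negative for $\theta\ge m$. For $\theta=\Phi(\kappa)<m$, it has the sign of
$$\Phi^{-1}\big(R(v,\kappa+v+V)\big)-\tilde\kappa,\qquad\tilde\kappa=\Phi^{-1}(\Phi(\kappa)/m).$$
Here $d\tilde\kappa/d\kappa=\lambda(\kappa)/\lambda(\tilde\kappa)>1$. By Lemma 1, the displayed difference has derivative below $\alpha-1<0$, and it runs from $+\infty$ to $-\infty$. So $D$ has a single zero $\Theta$, the zero is simple, and $D$ has the sign of $\Theta-\theta$. The other claims follow from $D_v=m(R_v+R_k)<0$, $D_V=mR_k>0$, and the limits in Lemma 1.

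(b) Write $B_L(x-\sigma V)=\Phi(\kappa)$. By (2),
$$x=\Phi(\kappa)+\sigma(\kappa+V),\tag{A.2}$$
which is an increasing bijection of $\mathbb R$. By (1), evaluated at $y=x+\sigma v$, the sign of $f_\sigma(x,V)-v$ is that of
$$D(\Phi(\kappa),v,V)-\sigma e(\kappa+v+V).\tag{A.3}$$
There is a $K$, independent of $\sigma$, such that $D$ and $-e$ are both positive for $\kappa\le-K$ and both negative for $\kappa\ge K$. On $[-K,K]$, (A.3) converges in $C^1$ to a function with one simple zero. For small $\sigma$ it therefore has exactly one zero, which tends to $\Phi^{-1}(\Theta(v,V))$. ∎

### Proof of Lemma 3

Put $C=T+1$. The derivative $\Theta_T'$ has the sign of $R_v+CR_k$, so $\Theta_T'(0)$ has the sign of $T-T^*$. If $C(1-\rho)\le1$, Lemma 1 gives $\Theta_T'<0$ everywhere, and we are done.

Assume then that $b:=\alpha C-1/r>0$. Fix $\theta=\Phi(\kappa)$, and let $k=\kappa+Cv$ and $u=\alpha k-v/r=\alpha\kappa+bv$. Since $R(v,k)<\min\{\Phi(u),\Phi(-v/\omega)\}$ and $\theta$ is arbitrary, $\Theta_T(\pm\infty)=0$.

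A positive continuous function that vanishes at both ends and takes each value at most twice is strictly increasing and then strictly decreasing. The sign of $\Theta_T'(0)$ locates the peak. It thus suffices to show that
$$G(v)=\Phi(k)\Big[R(v,k)-\frac\theta m\Big]=\int_{-\infty}^k\phi(\zeta)\Big[\Phi(\alpha\zeta-v/r)-\frac\theta m\Big]d\zeta$$
has at most two zeros.

Let $\xi=k+\alpha u$, which is affine in $v$ with slope $p=C+\alpha b$. Let $E(t)=\exp(\xi t-(1+\alpha^2)t^2/2)$. Differentiating and substituting $\zeta=k-t$ gives $G'=\phi(k)J$, where
$$J(v)=C\Big[\Phi(u)-\frac\theta m\Big]-\frac{\phi(u)}r\int_0^\infty E(t)\,dt.$$
Write $u=u_0+(b/p)\xi$ with $u_0$ constant. Using $\int_0^\infty(\xi-(1+\alpha^2)t)E(t)\,dt=-1$, we get
$$\frac{rJ'}{\phi(u)}=rCb+\int_0^\infty(bu-pt)E(t)\,dt=b\Big(rC-\frac bp\Big)+\int_0^\infty(bu_0-qt)E(t)\,dt,$$
where $q=p-(1+\alpha^2)b^2/p$. Because $C>b/\alpha$, we have $b/p<\alpha/(1+\alpha^2)=r/2$. Hence $q>0$ and the constant term is positive.

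Let $t_0=\max\{bu_0/q,0\}$ and multiply the right-hand side by $\exp(-\xi t_0)$. The product is strictly decreasing in $\xi$, since $(bu_0-qt)(t-t_0)<0$ for almost all $t>0$. So $J'$ has at most one zero, and $G'$ has at most two. Since $G(-\infty)=0$, Rolle's theorem shows that $G$ has at most two zeros. ∎

### Proof of Proposition 1

Equilibrium means $f_\sigma(x,0)=0$. Uniqueness and convergence follow from Lemma 2(b) and (2). Also $(x^*-z^*)/\sigma=\Phi^{-1}(z^*)\to k^*$, so implicit differentiation of (1) gives $\partial_xB_F\to|R_v|/(|R_v|-R_k)=1+1/T^*$. Lemma 1 gives $T^*>\rho/(1-\rho)=\gamma^{-2}$.

For the upper bound, write $k=k^*<0$ and $\ell=\lambda(k)>|k|$. Let $\mathbb E_*$ refer to the density proportional to $\phi(\zeta)\phi(\alpha\zeta)$ on $\zeta<k$. The weight $\phi(\alpha\zeta)$ is increasing there, so
$$\mathbb E_*[k-\zeta]\le\mathbb E[k-\zeta\mid\zeta<k]=k+\ell<1/\ell.$$
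By (A.1), Jensen's inequality and $\lambda(\zeta)\le\ell+k-\zeta$,
$$\frac1{T^*+1}=(1-\rho)\,\mathbb E_*\Big[\frac\ell{\lambda(\zeta)}\Big]>\frac{1-\rho}{1+\ell^{-2}}.$$
That is, $T^*<(\rho+\ell^{-2})/(1-\rho)$.

It remains to bound $\ell$. By exchangeability, $2\Phi(k)R(0,k)=\Pr(\zeta<k,\zeta'<k)$. The equation $\Phi(k)=mR(0,k)$ says that this probability equals $2\Phi(k)^2/m$. The derivative of a bivariate Gaussian distribution function in its correlation is its density (Plackett, 1954). Therefore
$$\Phi(k)^2<\Pr(\zeta<k,\zeta'<k)-\Phi(k)^2=\phi(k)^2\int_0^\rho\frac{\exp(k^2t/(1+t))}{\sqrt{1-t^2}}\,dt\le\phi(k)^2\,\frac{\pi\rho}2\exp(\rho\ell^2).$$
So $\frac\pi2\rho\ell^2\exp(\rho\ell^2)>1$, which forces $\rho\ell^2>1/3$. Hence $T^*<4\rho/(1-\rho)=4\gamma^{-2}$. ∎

### Preliminaries for Proposition 2

For $t\ge1$,
$$-\gamma^2z_{t-T}-\sigma/\rho<x_t<m\Phi(-v_t/\omega).\tag{A.4}$$
The upper bound follows from (1) and Lemma 1. The lower bound is trivial if $x_t>z_{t-T}$. Otherwise it follows from $z_{t-T}+\sigma e(k)>0$ and $e(k)\le\rho k+1$ for $k\le0$.

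In particular, the path is bounded. Also, for each level $\eta>0$ there is a *speed cap* $\bar v>0$, independent of $\sigma$, such that $x_t\ge\eta$ implies $v_t\le\bar v$.

Lemma 2(b) and monotonicity in $V$ give the following for fixed $(\theta,v,V)$, small $\sigma$ and $t\ge1$:
$$\begin{aligned}\theta<\Theta(v,V),\quad x_{t-1}\le\theta,\quad V_t\ge V&\implies v_t>v,\\ \theta>\Theta(v,V),\quad x_{t-1}\ge\theta,\quad V_t\le V&\implies v_t<v.\end{aligned}\tag{A.5}$$

The *recent speeds* at $t$ are $v_{t-T+1},\dots,v_t$. An *ascent* begins at $s$ if $v_s>0$ and the recent speeds at $s-1$ are nonpositive. It lasts as long as speeds stay positive. A *descent* is defined symmetrically, and a *run* is either.

**Lemma 4.** *Let $\sigma$ be small and $x_0\ne x^*$. From $t=1$, the path consists of alternating runs. Each lasts at least $T+1$ periods, and consecutive runs are separated by at most one zero speed. If a descent begins at $s$, then $x_{s-1}>x^*$.*

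*Proof.* A run begins at $1$. Since $x_t=B_F(x_{t-1},B_L(x_{t-1-T}))$, the mean value theorem gives $v_t=a_tv_{t-1}-b_tv_{t-1-T}$ for $t\ge2$, with $a_t,b_t>0$. So a run beginning at $s$ keeps its sign through $s+T$. If a run is followed by a zero speed, the same identity shows that the next speed has the opposite sign. Finally, $v_s<0\le V_s$ implies $f_\sigma(x_{s-1},0)<0$, so $x_{s-1}>x^*$. ∎

**Lemma 5.** *Fix $a\le b$ and $\theta$. There is an $N$ such that the following hold for small $\sigma$ and all $s>t\ge0$.*

*(i) Let $\theta<\min_{[a,b]}\Theta_T$. If the recent speeds at $t$ are at least $a$ and $x_t,\dots,x_{s-1}\le\theta$, then $v_s>a$. If also $s\ge t+N$, then $v_s>b$.*

*(ii) Let $\theta>\max_{[a,b]}\Theta_T$. If the recent speeds at $t$ are at most $b$ and $x_t,\dots,x_{s-1}\ge\theta$, then $v_s<b$. If also $s\ge t+N$, then $v_s<a$.*

*Proof.* For (i), choose a grid $a=c_0\le\dots\le c_I=c_{I+1}=b$ so fine that $\Theta(c_{i+1},Tc_i)>\theta$ for all $i\le I$. By (A.5), while $x\le\theta$, recent speeds of at least $c_i$ make all further speeds exceed $c_{i+1}$. The lower bound thus advances one grid point every $T$ periods. Part (ii) is symmetric. ∎

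**Lemma 6.** *Let $T\ne T^*$. There are $w,\mu>0$ and $\Lambda>1$, with $\mu>1$ if $T>T^*$, such that the following holds for small $\sigma$. Let $\Omega=[\theta^*-w,\theta^*+w]\times[-Tw,Tw]$. If a run begins at $s$ and $(x_{i-1},V_i)\in\Omega$ for $s\le i\le t$, then $v_i/v_{i-1}\ge\mu$ for $s<i\le t$. If $s=1$, these ratios are at most $\Lambda$, and $|v_1|\le\Lambda|x_0-x^*|$.*

*Proof.* The value $v=f_\sigma(x,V)$ and the variable $\kappa$ are determined by (A.2) and the vanishing of (A.3). By the implicit function theorem, $f$ extends smoothly to $\sigma=0$ near $(x,V)=(\theta^*,0)$. At that point $f_V=-D_V/D_v=1/T^*$.

The function $1-\mu+(1-\mu^{-T})/T^*$ vanishes at $\mu=1$, with derivative $T/T^*-1$. Choose $\mu$ near $1$ at which it is positive, so that $\mu>1$ if $T>T^*$. For small $w$ and $\sigma$, we then have $1+\sigma f_x+f_V(1-\mu^{-T})\ge\mu$ on $\Omega$. By the mean value theorem,
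$$\frac{v_i}{v_{i-1}}=1+\sigma f_x+f_V\Big(1-\frac{v_{i-1-T}}{v_{i-1}}\Big),$$
with the derivatives evaluated in $\Omega$. The last ratio is nonpositive if $i-1-T<s$, and otherwise it is at most $\mu^{-T}$ by induction. This proves the lower bound. If $s=1$, that ratio is also nonnegative. The upper bounds then follow because $f_x$ and $f_V$ are bounded on $\Omega$ and $f_\sigma(x^*,0)=0$. ∎

Below, *bounded time* means a number of periods bounded independently of $\sigma$ and $x_0$.

### Proof of Proposition 2(i)

Shrink $w$ so that it serves in both Lemma 3 and Lemma 6. Choose $0<\delta<\min\{w,\theta^*\}/3$ with
$$\Theta_T(w)<\theta^*-\delta,\qquad\theta^*+2\delta<\Theta_T(-w).$$
Let $\bar v\ge w$ be a speed cap for the level $\delta$.

Suppose there are infinitely many runs, and take a descent that begins at a large time $s$. By Lemma 4, $x_{s-1}>x^*$. Going backward from $s-1$ for a bounded time, the cap shows that speeds are at most $\bar v$ and $x\ge x_{s-1}-O(\sigma)$. This has two consequences.

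- We have $x_{s-1}\le\theta^*+2\delta$. Otherwise Lemma 5(ii), on $[0,\bar v]$ with level $\theta^*+\delta$, would give $v_{s-1}<0$.
- The recent speeds at $s-1$ lie in $[0,w]$, by Lemma 5(ii) on $[w,\bar v]$ with level $\theta^*-\delta$.

Now suppose $v_s,\dots,v_{t-1}<0$. These speeds exceed $-w$, by Lemma 5(i) with $a=b=-w$ and level $\theta^*+2\delta$. Moreover $x_{t-1}\ge\theta^*-2\delta$. Otherwise the descent would have spent at least $\delta/(\sigma w)-1$ periods below $\theta^*-\delta$, and Lemma 5(i) on $[-w,0]$ would have produced a positive speed.

Hence $(x_{i-1},V_i)\in\Omega$ for $s\le i\le t$, and Lemma 6 gives $v_t<0$. The descent never ends, a contradiction.

So $(x_t)$ is eventually monotone. It is bounded, so it converges, and its limit solves $f_\sigma(x,0)=0$. ∎

### Proof of Proposition 2(ii)

Write $\bar\theta=\bar\theta_T$ and $S=S_T$. Fix $0<\eta<\theta^*/4$ with $\Theta_T(\hat v/2)<\bar\theta-2\eta$. Let $\bar v\ge S(\eta)$ be a speed cap for the level $\eta$. Choose $M\ge\max\{1/\eta,\hat v\}$ with $\Theta_T(-M)<\eta$. The constants in $O(\eta/\sigma)$ below do not depend on $\eta$, although $\sigma$ must be small given $\eta$. Call the path *launched* if its recent speeds are at least $\hat v$ and $x<\bar\theta-2\eta$.

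**Step 1: The fall.** Fix $c\in[-M,\hat v)$ and $\theta>\max\{\Theta_T(c),\eta\}$. Suppose that $x_t\ge\theta$, that the recent speeds at $t$ are at most $\bar v$, and that the recent speeds at some time in $[t,t+T]$ are at most $c$. I claim that $x$ falls below $\eta$ within $O(\eta/\sigma)$ periods, staying below $x_t+O(\sigma)$ meanwhile.

Until $x$ falls below $\eta$, all speeds are at most $\bar v$. It suffices to show that, in bounded time, either $x<\eta$ or the recent speeds are at most $-M$. In the latter case, Lemma 5(ii) with $a=b=-M$ keeps speeds below $-M$ until $x<\eta$. Since $x<1$ from period $1$ on, this takes at most $\eta/\sigma+1$ periods.

Pick $\theta'\in(\Theta_T(c),\theta)$, and take $N$ from Lemma 5(ii) on $[-M,c]$ with level $\theta'$. If $x\ge\theta'$ throughout $[t,t+2T+N]$, that lemma gives what we need. Otherwise some speed in this window is below $-(\theta-\theta')/((2T+N)\sigma)$. Fix $V^0$ with $\Theta(-M,V^0)<\eta$. For small $\sigma$, this one speed forces $V\le V^0$ in each of the next $T$ periods. By (A.5), the next $T$ speeds are below $-M$, unless $x$ first falls below $\eta$.

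**Step 2: The trough.** Suppose $x_t<\eta\le x_{t-1}$. Choose $c_0>0$, independent of $\eta$, such that $\Theta(0,-Tc_0)$ and $\Theta(c_0,0)$ exceed $\theta^*/2$. By (A.5), whenever $x_{s-1}\le\theta^*/2$,
$$v_s\le0\implies x_{s-1}<x_{s-1-T}-\sigma Tc_0,\qquad\qquad V_s\ge0\implies v_s>c_0.$$
From period $t+T+1$ until $x$ exceeds $2\eta$, (A.4) and (2) give $x\ge-3\gamma^2\eta$.

By the first implication, the descent ends within $O(\eta/\sigma)$ periods. By Lemma 4 and the second implication, the ensuing ascent has speeds above $c_0$ after its first $T$ periods. It reaches $2\eta$ within a further $O(\eta/\sigma)$ periods. Lemma 5(i), on $[0,\hat v]$ with level $\theta^*/2$, shows that this ascent is launched in bounded time. By the cap, $x\le\eta+O(\sigma)$ at that moment.

**Step 3: The rise.** A launched path keeps speeds of at least $\hat v$ while $x\le\bar\theta-\eta$, by Lemma 5(i) with $a=b=\hat v$. It therefore reaches $\bar\theta-2\eta$.

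To time the ascent of Step 2, fix $0<\delta<\eta/2$. Cover $[2\eta,\bar\theta-2\eta]$ by finitely many intervals $[\theta,\theta+\delta]$ with $\theta$ in that range. If $x_t$ lies in one of them, then for any bounded time before $t$ the path lies in $[\theta-\delta,\theta+\delta]$, with speeds in $[\hat v,\bar v]$. Lemma 5(i) on $[\hat v,S(\theta+2\delta)]$ and Lemma 5(ii) on $[S(\theta-2\delta),\bar v]$ give
$$S(\theta+2\delta)<v_t<S(\theta-2\delta).$$
Since $\delta$ is arbitrary, $v_t-S(x_t)\to0$ uniformly. The number of periods the ascent spends in any interval $[a,b]\subset[2\eta,\bar\theta-2\eta]$ is thus
$$\frac1\sigma\Big(\int_a^b\frac{d\theta}{S(\theta)}+o(1)\Big).\tag{A.6}$$

**Step 4: The peak.** Let a launched path first reach $\bar\theta-2\eta$ at time $t_0$, and put $c=\hat v/2$. Let $\tau\ge t_0$ be the first time at which either the recent speeds are at most $c$ or $v_{\tau+1}<0$.

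Before $\tau$, the path is nondecreasing and gains at least $\sigma c$ every $T$ periods. If it reaches $\bar\theta+\eta$, then Lemma 5(ii) on $[c,\bar v]$ shows that $\tau$ follows in bounded time. Hence $\tau-t_0=O(\eta/\sigma)$ and $x_\tau\le\bar\theta+\eta+O(\sigma)$.

If $v_{\tau+1}<0$, then $v_{\tau+1},\dots,v_{\tau+T}<0$ by Lemma 4. In either case, Step 1 applies at $\tau$ with $\theta=\bar\theta-2\eta$.

**Step 5: Entering the cycle.** Steps 1–4 repeat forever once the path is launched or meets the hypotheses of Step 1. I show that one of these occurs for every $x_0\ne x^*$.

Take $w,\mu,\Lambda$ from Lemma 6, and let $c_1=\min\{w\Lambda^{-T},\hat v/2\}$. Choose $0<\delta<\theta^*/4$ with
$$2\delta\Lambda^T\le w,\qquad\Theta_T(-c_1)<\theta^*-2\delta,\qquad\theta^*+2\delta<\Theta_T(c_1).$$

If $x_0\ge\theta^*+\delta$, Step 1 applies with $t=0$ and $c=0$.

If $x_0\le\theta^*-\delta$, the cap keeps $x$ below $\theta^*-\delta/2$ for any bounded time. Lemma 5(i) on $[0,\hat v]$ then launches the path.

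Finally, let $|x_0-\theta^*|<\delta$, so that $0<|v_1|\le2\delta\Lambda$. By Lemma 6, speeds keep their sign and grow by factors in $[\mu,\Lambda]$ up to the first time $t$ with $|v_t|>w$. The lemma applies throughout, because the total displacement is at most $\sigma\Lambda w\mu/(\mu-1)$, which keeps $(x_{i-1},V_i)$ in $\Omega$. The choice of $\delta$ gives $t>T$, so the recent speeds at $t$ have magnitude at least $c_1$. If they are positive, Lemma 5(i) on $[c_1,\hat v]$ with level $\theta^*+2\delta$ launches the path. If they are negative, Step 1 applies with $c=-c_1$ and $\theta=\theta^*-2\delta$.

**Step 6: Conclusion.** For small $\sigma$ and every $x_0\neq x^*$, we have shown that
$$\liminf_t x_t\le\eta,\qquad\big|\limsup_t x_t-\bar\theta\big|\le2\eta.$$
Each complete cycle consists of the rise timed in (A.6) and $O(\eta/\sigma)$ other periods. Now $z_{t+1}=B_L(x_t)=\max\{x_t,0\}+o(1)$, uniformly in $t\ge1$, and $1/S\le1/\hat v$. Letting $\sigma\to0$ and then $\eta\to0$ proves all the claims. ∎

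### Proof of Proposition 3

(i) For $v>0$, Lemma 2(a) shows that $\Theta_T(v)$ increases strictly in $T$ to $m\Phi(-v/\omega)$. Hence $\bar\theta_T$ increases strictly to $m/2$.

The same bound gives $S_T(\theta)<\omega\Phi^{-1}(1-\theta/m)$. The right-hand side vanishes linearly at $\theta=m/2$, so $L_T\to\infty$.

Fix $\theta_0\in(0,m/2)$ and $T_0$ with $\bar\theta_{T_0}>\theta_0$. For $T\ge T_0$ and $\theta\le\theta_0$, we have $S_T(\theta)\ge S_{T_0}(\theta_0)>0$. Therefore
$$\nu_T\big((0,\theta_0]\big)\le\frac{\theta_0}{L_T\,S_{T_0}(\theta_0)}\to0.$$

(ii) As $\gamma\to\infty$, $\rho\to0$ and $R$ converges pointwise to its value for independent $\zeta,\zeta'$. In that case $R(0,k)=\Phi(k)/2$. So $D(\theta,0,0)\to m\theta/2-\theta<0$ for each $\theta\in(0,1)$, and $\theta^*\to0$.

In the same case, $a=(\zeta-\zeta')/\sqrt2$ and $b=-(\zeta+\zeta')/\sqrt2$ are independent standard Gaussians, and
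$$R(1,0)=2\Pr\big(b>a\ge1/\sqrt2\big)=\Phi(-1/\sqrt2)^2>0.057.$$
Since $m\ge1/2$ and $\Phi(-2)<0.023$, we get $D(\Phi(-2),1,1)=mR(1,0)-\Phi(-2)>0$ for large $\gamma$. For such $\gamma$ we also have $T^*<1$, so $\bar\theta_T\ge\bar\theta_1\ge\Theta(1,1)>\Phi(-2)$. ∎

### Proof of Proposition 4

By (1), the solutions $x=z+\sigma k$ of $B_F(x,z)=x$ are given by
$$z+\sigma e(k)=mR(0,k).\tag{A.7}$$
The leader's best response to several thresholds lies between her best responses to the smallest and the largest.

Let $z\in[0,\sigma]$. Then (A.7) gives $e(k)>-1$, so $k$ is bounded below and $R(0,k)$ is bounded away from zero. Using (A.7) again, $k\ge c/\sigma$ for a constant $c>0$. Since $1/2-\Phi(-k)\le R(0,k)<1/2$, every solution $x=mR(0,k)-\sigma(1-\rho)\lambda(k)$ lies within $\sigma^2$ of $m/2$.

By (3), the followers end within $2\sigma^2$ of $m/2$. Their thresholds therefore exceed $m/2+\sigma\Phi^{-1}(m/2)$, because $\Phi^{-1}(m/2)<0$. By (2), the leader's next threshold exceeds $m/2$ and tends to $m/2$.

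Now let $z\in[m/2,1]$. Then (A.7) gives $e(k)<0$, so $k<0$ and $R(0,k)<R(0,0)<1/2$. Using (A.7) again, together with $k<e(k)$, we get $k\le-c'/\sigma$ for a constant $c'>0$. Hence $R(0,k)\to0$ and $\sigma e(k)=\rho(x-z)+O(\sigma)$. Every solution thus satisfies $x=-\gamma^2z+o(1)$.

The followers end at thresholds that are negative and bounded away from zero. Since $B_L(x)\le\Phi(x/\sigma)$, the leader's next threshold lies in $[0,\sigma]$.

All these estimates are uniform in $z$, and induction over terms completes the proof. ∎
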